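# The Price of Tolerance in Locally Private Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tolerant identity and closeness testing under $\alpha$-local differential privacy (LDP). The task is to decide whether two distributions on $k$ symbols are within total variation distance $\varepsilon_1$ or at least $\varepsilon_2$ apart. We determine its sample complexity up to absolute constants, logarithmic factors included, for all $k\ge2$, $\alpha\le1$ and $0\le\varepsilon_1<\varepsilon_2\le1/160$. For example, when $\varepsilon_1\le\varepsilon_2^2$ it is
$$\frac{k}{\alpha^2\varepsilon_2^2}+\frac{k^2\varepsilon_1^2}{\alpha^2\varepsilon_2^4\log^3(e+k\varepsilon_1^2/\varepsilon_2^2)}.$$
The lower bound covers fully interactive protocols, and two rounds attain it. For non-interactive protocols, with or without shared randomness, we determine the sample complexity up to logarithmic factors, and up to constants in a wide range.

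## 1 Introduction

An analyst who monitors a deployed model often needs to know whether its inputs have drifted, or whether two user populations behave alike. Exact equality is rarely the relevant hypothesis. Small discrepancies are always present, and a test of equality will eventually detect them. A *tolerant* test must accept whenever the distance is at most $\varepsilon_1$ and reject whenever it is at least $\varepsilon_2$.

Such data are often collected under local differential privacy (Kasiviswanathan et al., 2011), where users randomize their records before releasing them. Testing exact equality is well understood in this model, and so is tolerant testing without privacy. The cost of requiring both has remained open. To our knowledge, for $\varepsilon_2/\sqrt k\ll\varepsilon_1\ll\varepsilon_2$ the available bounds were $\Omega(k/(\alpha^2\varepsilon_2^2))$, from exact testing, and $O(k^2/(\alpha^2\varepsilon_2^2))$, from learning the distributions. We close this gap of a factor $k$.

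### 1.1 Related Prior Work

Without privacy, tolerant testing with constant $\varepsilon_1,\varepsilon_2$ takes $\Theta(k/\log k)$ samples (Valiant and Valiant, 2011), and Jiao et al. (2018) find the minimax rate for estimating the distance. Canonne et al. (2022) determine the trade-off between $\varepsilon_1$ and $\varepsilon_2$ up to a logarithmic factor. Kania et al. (2025) study tolerant testing in the Gaussian sequence model, to which our one-round test reduces. These last two papers are the closest non-private counterparts of ours.

Under LDP, exact identity testing takes $\Theta(k^{3/2}/(\alpha^2\varepsilon_2^2))$ users without shared randomness and $\Theta(k/(\alpha^2\varepsilon_2^2))$ with it (Acharya et al., 2019, 2020a). Sequential interaction gives no further gain (Amin et al., 2020; Berrett and Butucea, 2020; Acharya et al., 2022). Canonne and Sun (2024) treat exact closeness testing. Learning a distribution to accuracy $t$ takes $\Theta(k^2/(\alpha^2t^2))$ users (Duchi et al., 2018).

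Butucea and Issartel (2021) study private estimation of nonlinear functionals, and identify lower bounds between two composite hypotheses, valid for all mechanisms, as a main challenge. Issartel (2026) develops general lower bounds for additive functionals and applies them to entropy and power sums. Distance to uniformity is an additive functional, so that work bears on the end $\varepsilon_1\asymp\varepsilon_2$ of our range. Estimation rates do not determine the trade-off when $\varepsilon_1\ll\varepsilon_2$.

### 1.2 Techniques and Results

Our upper bounds replace total variation by a surrogate that is an entire function of the two distributions. It uses the factorization $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$, as in Jiao et al. (2018). We estimate it without bias by adding imaginary Gaussian noise, a classical device (see Lepski et al., 1999). For small tolerance, a first round builds a noisy witness of the difference between the distributions and a second round evaluates it. This two-round pattern follows Berrett and Butucea (2020).

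Our lower bound starts from the fact that the rejection probability of any private protocol has small derivatives of every order. We prove this by a reduction to independent bits, in the spirit of Kairouz et al. (2015). We then exchange two moment-matched priors one coordinate at a time, as in Lindeberg's method. Moment matching is standard in this area (Lepski et al., 1999; Cai and Low, 2011; Canonne et al., 2022).

*Summary of our contributions.* Table 1 shows a representative regime.

- **The optimal trade-off (Theorem 3.1).** We determine the sample complexity of tolerant uniformity, identity and closeness testing under LDP up to absolute constants.
- **Non-interactive protocols (Theorem 4.1).** Shared randomness recovers the interactive rate up to $O(\log^2k)$. Without it, the cost of tolerance is the same up to $O(\log^3k)$, and it is added to a larger cost of exact testing.
- **Distance estimation (Corollary 4.1).** We obtain the sample complexity of estimating the distance between two unknown distributions, up to constants, in all three models.

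| Model | Exact testing | Added cost of tolerance | Tolerance is free up to |
|---|---|---|---|
| No privacy (Canonne et al., 2022) | $\sqrt k/\varepsilon_2^2$ | $k\varepsilon_1/\varepsilon_2^2$ | $k^{-1/2}$ |
| LDP, interactive or public-coin | $k/(\alpha^2\varepsilon_2^2)$ | $k^2\varepsilon_1^2/(\alpha^2\varepsilon_2^4)$ | $\varepsilon_2k^{-1/2}$ |
| LDP, private-coin | $k^{3/2}/(\alpha^2\varepsilon_2^2)$ | $k^2\varepsilon_1^2/(\alpha^2\varepsilon_2^4)$ | $\varepsilon_2k^{-1/4}$ |

**Table 1.** Sample complexities for $\varepsilon_1\le\varepsilon_2^2$, with logarithmic factors omitted.

### 1.3 Notation

We write $[k]=\{1,\dots,k\}$, $u$ for the uniform distribution on $[k]$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Minimum and maximum are $\wedge$ and $\vee$. The letters $c,C$ and the relations $\lesssim,\asymp$ involve only positive absolute constants. Set
$$\Delta=\varepsilon_2-\varepsilon_1,\qquad \varepsilon_0=\varepsilon_1\wedge\Delta,\qquad r=\frac{\varepsilon_1}{\varepsilon_2},\qquad \rho=\frac r\Delta,$$
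$$L_2=\log(e+kr^2),\qquad L_4=\log(e+kr^4),\qquad \Psi(\rho,L)=\frac{\rho^2\,(1+(\rho\wedge L))^2}{L^3}.$$
For $L\ge1$ and $\varepsilon_2\le1$,
$$r\Delta\le\varepsilon_0\le2r\Delta,\qquad \rho\ge r/\varepsilon_2\ge r,\qquad \rho^2/L^3\le\Psi(\rho,L)\le4\rho^2/L. \tag{1}$$
Changing $\rho$ or $L$ by a constant factor changes $\Psi$ by a constant factor.

### 1.4 Outline of the Paper

Section 2 defines the models. Section 3 states the main theorem and describes the tests, and Section 4 treats non-interactive protocols. The proofs are in the appendices.

## 2 Background

### 2.1 Locally Private Protocols

Each of $n$ users holds a symbol $x_i\in[k]$. At each step of a protocol, the transcript so far determines who speaks. The speaker sends a message that depends on that transcript, their symbol and their private randomness. Any public randomness is part of the transcript. The protocol halts almost surely, and the analyst then decides.

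**Definition 2.1 (Local differential privacy).** A protocol is $\alpha$-LDP if changing one user's symbol changes the probability of every set of transcripts by a factor of at most $e^\alpha$.

This is the *fully interactive* model (Joseph et al., 2019), in which a user may speak many times. A protocol is *public-coin* if each user sends one message without seeing any other message. It is *private-coin* if, in addition, there is no public randomness.

Let $P_*$ be the law of the transcript when every user holds the symbol 1. By privacy, it dominates the law under every other input. Grouping the conditional densities of the messages by speaker gives the usual factorization
$$\frac{dP(\cdot\mid x_1,\dots,x_n)}{dP_*}(z)=\prod_{i=1}^n w_i(z,x_i),\qquad 0<w_i(z,x)\le e^\alpha w_i(z,x'), \tag{2}$$
for $P_*$-almost every $z$. Our lower bound uses only (2).

### 2.2 Tolerant Testing

In *closeness testing*, $n$ users hold independent samples from $p$ and another $n$ hold independent samples from $q$. With probability at least $2/3$, the test must accept if $\mathrm{TV}(p,q)\le\varepsilon_1$ and reject if $\mathrm{TV}(p,q)\ge\varepsilon_2$. In *identity testing*, $q$ is known and we take the worst case over $q$. In *uniformity testing*, $q=u$.

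Let $n_{\rm int}\le n_{\rm pub}\le n_{\rm priv}$ be the least sufficient $n$ in the three models. Our theorems hold for each of the three problems. Since the analyst can simulate users with a known distribution, it is enough to prove upper bounds for closeness and lower bounds for uniformity.

## 3 Tolerant Testing under LDP

### 3.1 The Optimal Sample Complexity

**Theorem 3.1 (Price of tolerance under LDP).** For all $k\ge2$, $\alpha\in(0,1]$ and $0\le\varepsilon_1<\varepsilon_2\le1/160$,
$$n_{\rm int}\asymp\frac{k}{\alpha^2\varepsilon_2^2}+\frac{k^2}{\alpha^2}\,\Psi(\rho,L_2).$$
The upper bound holds for all $\varepsilon_2\le1$, with at most two rounds and one message per user.

The second term has three regimes:
$$\Psi(\rho,L)\asymp\begin{cases}\rho^2/L^3,&\rho\le1,\\ \rho^4/L^3,&1\le\rho\le L,\\ \rho^2/L,&\rho\ge L.\end{cases}$$
In the first two, $k^2\Psi$ is, up to logarithms, the square of the non-private cost $k(\rho+\rho^2)$. Tolerance is free exactly when $\varepsilon_1\lesssim\varepsilon_2/\sqrt k$. If $\varepsilon_2$ is a small constant and $\varepsilon_1=k^{-a}$ for a fixed $a\in(0,1/2)$, the sample complexity has order $k^{2-2a}/(\alpha^2\log^3k)$.

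The proof is in Appendix B and has the following structure.

- **Lower bound.** Under the alternative, many symbols deviate slightly from $1/k$. Under the null, a much smaller total deviation is concentrated on fewer symbols, and the first $\lceil L_2\rceil$ moments are the same. The derivative bound makes each exchange of one coordinate nearly invisible.
- **Upper bound.** We use a surrogate distance that is just sharp enough to separate the hypotheses. Estimating it inflates the variance by a factor that grows with the noise level. One round can absorb an inflation polynomial in $kr^4$, and two rounds can absorb one polynomial in $kr^2$.

### 3.2 Privacy Mechanisms and Testing Procedures

*Privacy mechanism.* A user holding $x$ releases the indicator vector of $x$ plus independent Laplace noise of scale $100/\alpha$ in each coordinate. This is $\alpha$-LDP. Put
$$a_x=1+kp_x,\qquad b_x=1+kq_x,\qquad \delta_x=a_x-b_x.$$
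By Lemma A.1, $O(k^2/(\alpha^2\sigma^2))$ users let the analyst simulate independent variables $Y_x\sim N(a_x,\sigma^2)$ and $Y'_x\sim N(b_x,\sigma^2)$, up to a small total variation error.

*Surrogate distance.* Define a smoothed sign function by
$$S(z)=\frac1\pi\int_0^z\Big(\frac{\sin(t/2)}{t/2}\Big)^2dt.$$
It is odd and entire. Hence $S(\tau(s-t))S(\tau(s+t))$ is even in each of $s$ and $t$, and
$$H(a,b)=S\big(\tau(\sqrt a-\sqrt b)\big)\,S\big(\tau(\sqrt a+\sqrt b)\big),\qquad G(a,b)=(a-b)H(a,b)$$
are entire functions on $\mathbb C^2$ that do not depend on the choice of roots. The surrogate distance is
$$\Gamma(p,q)=\frac1{2k}\sum_xG(a_x,b_x).$$
Using fresh standard normal variables $W_x,W'_x$, the analyst computes
$$\hat H_x=\operatorname{Re}H(Y_x+\mathrm i\sigma W_x,\,Y'_x+\mathrm i\sigma W'_x),$$
and $\hat G_x$ in the same way from $G$. For $L\ge1$ and a small absolute constant $c_1\le2^{-12}$, we set
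$$\tau=10^4\sqrt{\rho+\rho^2},\qquad \sigma=c_1\Big(\frac{L^{3/2}}{\tau^2}\vee\frac{L^{1/2}}{\tau}\Big). \tag{3}$$

**Definition 3.1 (One-round test).** Take $L=L_4$. Reject if $T_1=\frac1{2k}\sum_x\hat G_x$ exceeds $\varepsilon_1+\varepsilon_0/4$.

**Definition 3.2 (Two-round test).** Take $L=L_2$ and $K=32e^{L/4}$.

1. Compute the $\hat H_x$. From a separate group of users obtain independent $U_x\sim N(\delta_x,2\sigma^2)$. Publish
$$V_x=\operatorname{sign}(U_x)+\mathbf 1\{|U_x|\le\sigma\}\operatorname{clip}_K(\hat H_x),$$
where $\operatorname{clip}_K$ is the projection onto $[-K,K]$.
2. Take $\lceil k^2/(\alpha^2\sigma^2)\rceil$ new users from each population. A user holding $x$ releases $V_x$ plus Laplace noise of scale $2(K+1)/\alpha$. Let $T_2$ be the mean report from $p$ minus the mean report from $q$. Reject if $T_2>9\varepsilon_1$.

The second round is $\alpha$-LDP because $|V_x|\le K+1$.

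## 4 Tolerant Testing without Interaction

**Theorem 4.1 (Non-interactive protocols).** There is an absolute constant $c_0>0$ such that, for $k\ge2$, $\alpha\in(0,1]$ and $0\le\varepsilon_1<\varepsilon_2\le c_0$,
$$\frac{k^{3/2}}{\alpha^2\varepsilon_2^2}+\frac{k^2}{\alpha^2}\Psi(\rho,L_2)\ \lesssim\ n_{\rm priv}\ \lesssim\ \frac{k^{3/2}}{\alpha^2\varepsilon_2^2}+\frac{k^2}{\alpha^2}\Psi(\rho,L_4), \tag{4}$$
$$n_{\rm int}\ \le\ n_{\rm pub}\ \lesssim\ \frac{k}{\alpha^2\varepsilon_2^2}+\frac{k^2\rho^2}{\alpha^2L_2}. \tag{5}$$
The upper bounds hold for all $\varepsilon_2\le1$.

The two sides of (4) agree up to constants when $r\le k^{-1/4}$. They also agree when $r\ge k^{-1/4+a}$, with constants depending on $a>0$. In the remaining window they differ by at most $O(\log^3k)$. The two sides of (5) differ by at most $O(L_2^2)$.

**Corollary 4.1 (Distance estimation).** Let $t\le10^{-3}$. In each of the three models, the number of users needed to estimate $\mathrm{TV}(p,q)$ within $\pm t$ with probability $2/3$, for unknown $p$ and $q$, is
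$$\Theta\Big(\frac{k^2}{\alpha^2}\Big(\frac1{t^4\log^3k}\wedge\frac1{t^2\log k}\Big)\Big).$$

Both statements are proved in Appendix C.

## 5 Discussion

Under local privacy, the cost of tolerance grows at least quadratically in $\varepsilon_1$, up to logarithms, once it dominates. Interaction and shared randomness give a polynomial saving only when $\varepsilon_1/\varepsilon_2$ is below about $k^{-1/4}$.

Theorem 3.1 is sharp up to constants, but Theorem 4.1 leaves logarithmic gaps. In particular, we do not know whether a second round ever beats shared randomness by more than a constant factor. The low-privacy regime $\alpha>1$ and bounds adapted to a given reference distribution also remain open.

## Appendix A. Preliminary Results

### A.1 Simulating Gaussian Observations

**Lemma A.1.** Let $\sigma\le\sqrt k$ and $n\ge2\cdot10^4k^2/(\alpha^2\sigma^2)$. From $n$ Laplace reports of samples from $p$, the analyst can form a vector whose law is within total variation $0.01$ of $N(\mathbf 1+kp,\sigma^2I)$.

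*Proof.* Let $\lambda=100/\alpha$, and let $N_x$ be the number of users holding $x$. A Laplace variable of scale $\lambda$ is a centered normal with variance $2\lambda^2E$, where $E$ is standard exponential. Given the data and these exponentials, the sum of the reports therefore has independent coordinates $N(N_x,2\lambda^2n\bar E_x)$, where $\bar E_x$ is a mean of $n$ standard exponentials.

By convexity, the Kullback–Leibler divergence of the law of the sum from $N(np,2\lambda^2nI)$ is at most
$$\sum_x\mathbb E\Big[\frac{\bar E_x-1-\log\bar E_x}2+\frac{(N_x-np_x)^2}{4\lambda^2n}\Big]\le\frac{k}{2(n-1)}+\frac1{4\lambda^2}\le10^{-4}.$$
Here we used $-\mathbb E\log\bar E_x\le\log\mathbb E\bar E_x^{-1}=\log\frac n{n-1}$ and $n\ge2\cdot10^4k$. Apply Pinsker's inequality, multiply the sum by $k/n$ and add $\mathbf 1$. The resulting variance is $2\lambda^2k^2/n\le\sigma^2$, and the analyst adds normal noise to make up the difference. ∎

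### A.2 The Surrogate Distance

**Lemma A.2.** Let $\varepsilon_1>0$, and let $\tau$ be as in (3). Then $0\le G(a,b)\le|a-b|$ for $a,b\ge1$, so $\Gamma\le\mathrm{TV}$. Moreover:

1. If $r\ge10^{-3}$, then $\Gamma(p,q)\ge\mathrm{TV}(p,q)-0.4\Delta$ for all $p,q$.
2. If $r<10^{-3}$ and $\mathrm{TV}(p,q)\ge\varepsilon_2$, then $\Gamma(p,q)\ge24\varepsilon_1$.

*Proof.* On $[0,\infty)$ the function $S$ increases from 0 to 1. Its integrand is at most $4/t^2$, and is at least $0.9$ on $[0,1]$. Thus, for $x>0$,
$$1-S(x)\le\frac4{\pi x},\qquad S(x)\ge\frac{x}{4(1+x)}.$$
Put $w=|\sqrt a-\sqrt b|$ and $v=\sqrt a+\sqrt b\ge w$. Then $|a-b|=wv$ and $G=wv\,S(\tau w)S(\tau v)\in[0,wv]$. It follows that
$$wv-G\le\frac{8v}{\pi\tau},\qquad G\ge\frac{(wv)^2}{16(w+1/\tau)(v+1/\tau)}. \tag{6}$$
Write $t=\mathrm{TV}(p,q)$. Averaging over symbols,
$$\frac1k\sum_xw_xv_x=2t,\qquad \frac1k\sum_xv_x^2\le\frac2k\sum_x(a_x+b_x)=8. \tag{7}$$
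The first inequality in (6) now gives $t-\Gamma\le4\sqrt8/(\pi\tau)\le4/\tau$. If $r\ge10^{-3}$, then $\tau\ge10^4\rho\ge10/\Delta$, which proves the first claim.

The second inequality in (6) and Cauchy–Schwarz give
$$\Gamma\ge\frac{t^2}{16t+48/\tau+8/\tau^2}.$$
The right side increases in $t$, and $48/\tau+8/\tau^2\le0.005/\rho\le0.005\,\varepsilon_2^2/\varepsilon_1$. For $t\ge\varepsilon_2$ we obtain $\Gamma\ge\varepsilon_1/(16r+0.005)$, which proves the second claim. ∎

### A.3 Moments of the Estimators

**Lemma A.3.** Let $a,b\ge1$ and $v=\sqrt a+\sqrt b$. Compute $\hat H,\hat G$ from independent $Y\sim N(a,\sigma^2)$ and $Y'\sim N(b,\sigma^2)$, with parameters (3). Then $\mathbb E\hat H=H(a,b)$, $\mathbb E\hat G=G(a,b)$, and
$$\mathbb E\hat H^4\le4e^{L/2},\qquad \operatorname{Var}\hat G\le128\,e^{L/2}\Big(\frac{v^2}{\tau^2}+\frac1{\tau^4}\Big).$$

*Proof.* The estimators evaluate $H$ and $G$ at $(a+\zeta,b+\zeta')$, where $\zeta,\zeta'$ are independent, rotation-invariant complex normals. Also $|\zeta|=\sigma R$, with $R^2\sim\chi^2_2$ and $\mathbb Ee^{R^2/4}=2$.

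*Step 1: Movement of the square roots.* Choose $s=\sqrt{a+\zeta}$ with $\operatorname{Re}s\ge0$. Then $|s-\sqrt a|\,|s+\sqrt a|=|\zeta|$ and $|s+\sqrt a|\ge1\vee|s-\sqrt a|$. Hence $|s-\sqrt a|\le|\zeta|\wedge|\zeta|^{1/2}$. The quantities $\sqrt a\pm\sqrt b$ therefore move by at most
$$\eta=(|\zeta|\wedge|\zeta|^{1/2})+(|\zeta'|\wedge|\zeta'|^{1/2}).$$
Young's inequality gives
$$8\tau\sigma R\le R^2/4+64\tau^2\sigma^2,\qquad 8\tau\sqrt{\sigma R}\le R^2/4+12(\tau^2\sigma)^{2/3}.$$
By (3), $\tau^2\sigma^2\wedge(\tau^2\sigma)^{2/3}\le c_1^{2/3}L\le L/256$. Therefore
$$\mathbb Ee^{8\tau\eta}\le4e^{L/2}. \tag{8}$$

*Step 2: Growth off the real line.* Both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$. So $|S'(z)|\le e^{|\operatorname{Im}z|}/\pi$ and $|zS'(z)|\le2e^{|\operatorname{Im}z|}/\pi$. Integrating vertically from the real line gives $|S(z)|\le e^{|\operatorname{Im}z|}$. Thus $|H(a+\zeta,b+\zeta')|\le e^{2\tau\eta}$, and (8) bounds the fourth moment.

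Next write $G=F(\sqrt a-\sqrt b)F(\sqrt a+\sqrt b)$ with $F(z)=zS(\tau z)$. We have $|F(x)|\le|x|$ for real $x$ and $|F'(z)|\le2e^{\tau|\operatorname{Im}z|}$. Each factor therefore moves by at most $\xi=2\eta e^{\tau\eta}\le2e^{2\tau\eta}/\tau$, and
$$|G(a+\zeta,b+\zeta')-G(a,b)|^2\le(2v\xi+\xi^2)^2\le8v^2\xi^2+2\xi^4.$$
With (8), this bounds the variance. These bounds also give integrability, so unbiasedness follows from the mean value property of entire functions. ∎

### A.4 Derivatives of the Rejection Probability

**Lemma A.4.** Let $f(p)$ be the rejection probability of an $\alpha$-LDP protocol on $n$ samples from $p$, viewed as a polynomial in $p$. Put $\beta=e^\alpha-1$. If $p$ is a distribution, $\sum_xg_x=0$ and $\|g\|_1\le2$, then for every $j\ge1$,
$$\Big|\frac{d^j}{dt^j}f(p+tg)\Big|_{t=0}\le\sqrt{j!}\,(\beta\sqrt n)^j.$$

*Proof.* In the notation of (2), put $A_i(z)=\langle g,w_i(z,\cdot)\rangle/\langle p,w_i(z,\cdot)\rangle$. Then $|A_i|\le\beta$. Let $\varphi(z)\in[0,1]$ be the probability of rejecting given the transcript $z$, and take expectations under $p$. We have
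$$f(p+tg)=\mathbb E\Big[\varphi\prod_i(1+tA_i)\Big].$$
The density (2) integrates to one for every input. By multilinearity, $\int\prod_i\langle g^{(i)},w_i\rangle\,dP_*=\prod_i\sum_xg^{(i)}_x$ for arbitrary vectors $g^{(i)}$. Hence $\mathbb E\prod_{i\in J}A_i=0$ for every nonempty $J\subseteq[n]$.

Given $z$, draw independent signs $\xi_i\in\{\pm1\}$ with means $A_i(z)/\beta$. Unconditionally, every nonempty product of distinct signs has mean zero, so $\xi$ is uniform on $\{\pm1\}^n$. The $j$th derivative equals
$$j!\,\beta^j\,\mathbb E\Big[\varphi\sum_{|J|=j}\prod_{i\in J}\xi_i\Big].$$
By Cauchy–Schwarz and orthogonality, its absolute value is at most $j!\,\beta^j\binom nj^{1/2}\le\sqrt{j!}\,(\beta\sqrt n)^j$. ∎

### A.5 Priors with Matching Moments

**Lemma A.5.** Let $D\ge2$ be an integer, and let $h,\omega>0$ satisfy $h\le1/2$ and $h\omega\le1/2$. Put $y=2D/\omega$ and $M=(Dy)\wedge(y\vee y^2)$. There are probability measures $\nu_0,\nu_1$ on $I=[-(1\wedge M),M]$ with the same first $D$ moments such that
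$$\int|t|\,d\nu_0\le h^2\omega,\qquad \nu_1(|t|\ge h)\ge\tfrac12.$$
Moreover, $D/M^2\asymp\Psi(\omega,D)$.

*Proof.* Write $\|\cdot\|_I$ for the supremum norm on $I$. We first show that every polynomial $s$ of degree at most $D$ satisfies
$$|s'(t)|\le\omega\|s\|_I\qquad\text{for }|t|\le h. \tag{9}$$
Since $M\ge y\ge2h$, we have $h\le(1\wedge M)/2$. If $M=Dy$, Markov's inequality for polynomials gives the factor $2D^2/M=\omega$. Otherwise $(1\wedge M)M=y^2$, and Bernstein's inequality gives the factor
$$\frac{D}{\sqrt{(t+(1\wedge M))(M-t)}}\le\frac{2D}y=\omega.$$

Let $J=I\setminus(-h,h)$. By (9), $\|s\|_I\le\|s\|_J+h\omega\|s\|_I$, so $\|s\|_I\le2\|s\|_J$. The functional $s\mapsto\frac h2(s(h)-s(-h))$ therefore has norm at most $2h^2\omega$ with respect to $\|\cdot\|_J$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\lambda$ on $J$ with $\|\lambda\|\le2h^2\omega$.

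Put $\kappa(dt)=\lambda(dt)/t$, so that $\|\kappa\|\le2h\omega\le1$. Writing a polynomial of degree at most $D$ as $P(t)=P(0)+ts(t)$ gives
$$\tfrac12\big(P(h)+P(-h)\big)-P(0)=\int(P-P(0))\,d\kappa.$$
Let $\nu_0$ be $\kappa^+/2$. Let $\nu_1$ be $\kappa^-/2$ plus mass $1/4$ at each of $\pm h$. Complete both to probability measures by adding mass at zero. The last display shows that their first $D$ moments agree, and $\int|t|\,d\nu_0\le\|\lambda\|/2\le h^2\omega$. Finally,
$$\frac D{M^2}=\frac{\omega^2}{4D^3}\Big(1\vee\Big(D\wedge\frac\omega2\Big)\Big)^2\asymp\Psi(\omega,D).\qquad∎$$

## Appendix B. Proof of Theorem 3.1

We begin with the cost of the tests. Suppose $kr^2\ge1$ and $1\le L\le L_2$. Since $\tau\wedge\tau^2\ge\rho\ge r$,
$$\sigma\le c_1L^{3/2}/\rho\le c_1L_2^{3/2}/r\le\sqrt k. \tag{10}$$
Lemma A.1 therefore applies, and either test uses
$$n\lesssim\frac{k^2}{\alpha^2}\Big(\frac{\tau^4}{L^3}\wedge\frac{\tau^2}L\Big)\lesssim\frac{k^2}{\alpha^2}\Psi(\rho,L) \tag{11}$$
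users. Each test simulates at most four Gaussian vectors. We may thus analyze it with exactly Gaussian inputs and add $0.04$ to its error probability.

### B.1 Upper Bound in One Round

We prove the upper bound in (4). First suppose $kr^4\ge1$. By Lemma A.3 and (7), $\mathbb ET_1=\Gamma(p,q)$ and
$$\operatorname{Var}T_1\le\frac{32e^{L_4/2}}k\Big(\frac8{\tau^2}+\frac1{\tau^4}\Big)\le\frac{3\cdot10^{-6}\,e^{L_4/2}}{k\rho^2}.$$
Now $\varepsilon_0\rho\ge r^2$ by (1), and $e^{L_4/2}\le2kr^4$. Chebyshev's inequality gives, for all $p,q$,
$$\mathbb P\big(|T_1-\Gamma|\ge\varepsilon_0/4\big)\le10^{-4}. \tag{12}$$
By Lemma A.2, $\Gamma\le\varepsilon_1$ under the null and $\Gamma\ge\varepsilon_1+\varepsilon_0/2$ under the alternative. So the test is correct, and its cost is given by (11).

If $kr^4<1$, increase $\varepsilon_1$ to $k^{-1/4}\varepsilon_2$, which only makes the problem harder. Then $\rho\asymp k^{-1/4}/\varepsilon_2$, and by (1) the cost is $O(k^{3/2}/(\alpha^2\varepsilon_2^2))$.

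### B.2 Upper Bound in Two Rounds

We may assume $kr^2\ge1$. Otherwise increase $\varepsilon_1$ to $\varepsilon_2/\sqrt k$, at which point $k^2\Psi\lesssim k/\varepsilon_2^2$.

If $r\ge10^{-3}$, then $L_4\asymp L_2$, and (1) gives $k^2\Psi(\rho,L_2)\gtrsim k^2/(\varepsilon_2^2L_2^3)\gtrsim k^{3/2}/\varepsilon_2^2$. The one-round test then suffices. It remains to analyze Definition 3.2 when $r<10^{-3}$.

*Step 1: The sign term.* Define
$$s_x=\delta_x\,\mathbb E\operatorname{sign}(U_x),\qquad \pi_x=\mathbb P(|U_x|\le\sigma),\qquad \bar\pi_x=\mathbb P(\operatorname{sign}(\delta_x)U_x\le\sigma)\ge\pi_x.$$
We have $s_x=|\delta_x|\operatorname{erf}(|\delta_x|/(2\sigma))$. Since $\operatorname{erf}$ is concave on $[0,\infty)$ and $\operatorname{erf}(1/2)>1/2$,
$$\tfrac12\big(|\delta_x|\wedge(\delta_x^2/\sigma)\big)\le s_x\le|\delta_x|.$$
If $|\delta_x|\le2\sigma$, this gives $\delta_x^2\le4\sigma s_x$. Otherwise $s_x\ge\sigma$, and Chebyshev's inequality gives $\bar\pi_x\le8\sigma^2/\delta_x^2$. In both cases,
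$$\delta_x^2\,\bar\pi_x\le8\sigma s_x. \tag{13}$$

*Step 2: The clipping bias.* Let $\psi(y)=y-\operatorname{clip}_K(y)$, and let $B(a,b)=\mathbb E\psi(\hat H)$ in the setting of Lemma A.3. Since $H$ is antisymmetric and $\psi$ is odd, $B(b,b)=0$. Differentiating the normal density of $Y$ and using $|\psi(y)|\le y^2/K$, we get, for $a,b\ge1$,
$$|\partial_aB|=\frac{|\mathbb E[\psi(\hat H)(Y-a)]|}{\sigma^2}\le\frac{(\mathbb E\hat H^4)^{1/2}}{K\sigma}\le\frac1{16\sigma}.$$
Thus $|B(a_x,b_x)|\le|\delta_x|/(16\sigma)$. By (13), $\pi_x|\delta_xB(a_x,b_x)|\le s_x/2$.

*Step 3: The mean.* Let $\mu_x=\mathbb E[\delta_xV_x]$ and $G_x=G(a_x,b_x)$. Because $U_x$ and $\hat H_x$ are independent,
$$\mu_x=s_x+\pi_xG_x-\pi_x\delta_xB(a_x,b_x),\qquad\text{so}\qquad s_x/2+\pi_xG_x\le\mu_x\le3|\delta_x|.$$
If $|\delta_x|\ge\sigma$, then $s_x/2\ge|\delta_x|/4\ge G_x/4$. If $|\delta_x|<\sigma$, then $\pi_x\ge0.4$. Hence $\mu_x\ge G_x/4$ in both cases. The mean $\mu=\mathbb ET_2=k^{-1}\sum_x\mu_x$ therefore satisfies
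$$\Gamma/2\le\mu\le6\,\mathrm{TV}(p,q).$$
By Lemma A.2, $\mu\le6\varepsilon_1$ under the null and $\mu\ge12\varepsilon_1$ under the alternative.

*Step 4: The variance.* We have $V_x=\operatorname{sign}(\delta_x)$ outside an event of probability $\bar\pi_x$. By (13),
$$\operatorname{Var}(\delta_xV_x)\le(K+2)^2\delta_x^2\bar\pi_x\le16(K+2)^2\sigma\mu_x.$$
The $V_x$ are independent. Given them, $T_2$ has mean $k^{-1}\sum_x\delta_xV_x$ and variance at most $CK^2\sigma^2/k^2$. With $\gamma=K^2\sigma/(k\varepsilon_1)$, it follows that
$$\operatorname{Var}T_2\le C(\gamma\varepsilon_1\mu+\gamma^2\varepsilon_1^2).$$
Under either hypothesis, the threshold $9\varepsilon_1$ is at distance at least $(3\varepsilon_1)\vee(\mu/4)$ from $\mu$. The error probability is thus at most $C(\gamma+\gamma^2)$. By (10) and $k\varepsilon_1\rho\ge kr^2\ge e^{L_2}/(1+e)$,
$$\gamma\le Cc_1L_2^{3/2}e^{-L_2/2}\le Cc_1.$$
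The constants $C$ do not depend on $c_1$, so a small $c_1$ makes the error at most $0.1$. Together with (11), this proves the upper bound. ∎

### B.3 Lower Bound

Fix a correct uniformity test with $n$ users and rejection probability $f$. Recall that $\beta=e^\alpha-1\le2\alpha$. In this subsection put $\sigma=k/(\beta\sqrt n)$, and let $k_0$ be a large absolute constant.

*Step 1: Small alphabets.* Let $g$ be the difference of the uniform distributions on two disjoint sets of size $\lfloor k/2\rfloor$. For $0\le t\le1/3$, $u+tg$ is a distribution at distance $t$ from $u$. Lemma A.4 with $j=1$ gives $1/3\le\beta\sqrt n\,\Delta$. Since $1/\varepsilon_2$ and $\rho$ are at most $1/\Delta$, this proves the theorem for $k<k_0$. From now on, $k\ge k_0$.

*Step 2: A family of distributions.* Let $m=\lfloor k/4\rfloor\ge k/5$, and fix disjoint blocks $X_1,\dots,X_4$ of $m$ symbols each. Put $h=80\Delta\le1/2$ and $\theta=k(\varepsilon_1-\varepsilon_0)/m\le1$. For $\delta\in[-1,\infty)^{X_1}$ with average $\bar\delta$, define
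$$k\,p_\delta(x)=\begin{cases}1+\delta_x,&x\in X_1,\\ 1-\bar\delta,&x\in X_2,\\ 1+\theta,&x\in X_3,\\ 1-\theta,&x\in X_4,\\ 1,&\text{otherwise.}\end{cases}$$
This is a distribution when $\bar\delta\le1$, and then
$$\mathrm{TV}(p_\delta,u)=\varepsilon_1-\varepsilon_0+\frac{\|\delta\|_1+m|\bar\delta|}{2k}.$$
Set $\Phi(\delta)=f(p_\delta)$ if $\bar\delta\le1$, and $\Phi(\delta)=0$ otherwise. Correctness of the test has two consequences.

- (N) If $\|\delta\|_1\le k\varepsilon_0$, then $\Phi(\delta)\le1/3$.
- (A) If $\bar\delta\le1$ and at least $m/4$ coordinates satisfy $|\delta_x|\ge h$, then $\|\delta\|_1\ge4k\Delta$, so $\Phi(\delta)\ge2/3$.

Changing $\delta_x$ moves $p_\delta$ in a zero-sum direction of $\ell_1$ norm $2/k$. By Lemma A.4, wherever $p_\delta$ is a distribution,
$$\Big|\frac{\partial^j}{\partial\delta_x^j}f(p_\delta)\Big|\le\frac{\sqrt{j!}}{\sigma^j}. \tag{14}$$

*Step 3: The first term.* Start from $\delta=0$, and replace the coordinates one at a time by independent uniform elements of $\{\pm h\}$. By Taylor's theorem and (14), each replacement changes $\mathbb E\Phi$ by at most $h^2/\sigma^2$. By (N) and (A), $1/3\le mh^2/\sigma^2$. Hence
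$$n\gtrsim\frac k{\alpha^2\Delta^2}\ge\frac k{\alpha^2\varepsilon_2^2}.$$
If $kr^2<1$, then $k^2\Psi\le4k^2\rho^2\le4k/\Delta^2$ and the proof is complete. From now on, $kr^2\ge1$.

*Step 4: The two priors.* Apply Lemma A.5 with $D=\lceil L_2\rceil\ge2$ and $\omega=\varepsilon_0/(5h^2)$. By (1), $\omega\asymp\rho$ and $h\omega\le r/200$. Also
$$2/\omega\le M\le2D^2/\omega\le CL_2^2/r\le C\sqrt k.$$
In particular, $M\le m/2$ once $k_0$ is large.

The measures $\nu_0,\nu_1$ are supported in $[-M,M]$. Their common mean is at most $h^2\omega\le1/4$, and their common second moment is at most $Mh^2\omega\le M$. By Bernstein's concentration inequality, a sum of at most $m$ independent variables, each with law $\nu_0$ or $\nu_1$, exceeds $m/2$ with probability at most
$$e^{-cm/M}\le e^{-c'\sqrt k}. \tag{15}$$

Let $\mathbb E_j$ denote expectation under $\delta\sim\nu_j^{\otimes m}$. We have $\mathbb E_0\|\delta\|_1\le mh^2\omega\le k\varepsilon_0/20$. Markov's inequality and (N) give $\mathbb E_0\Phi\le1/3+1/20$. Hoeffding's inequality, (15) and (A) give $\mathbb E_1\Phi\ge2/3-1/100$ for large $k_0$. Thus
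$$\mathbb E_1\Phi-\mathbb E_0\Phi\ge1/4. \tag{16}$$

*Step 5: Exchanging the priors.* Change the law of the coordinates from $\nu_0$ to $\nu_1$ one at a time. At the step for coordinate $x$, condition on all the others. By (15), their sum is at most $m/2$ except with probability $e^{-c'\sqrt k}$.

On that event, $p_\delta$ is a distribution for every $\delta_x\in I$. Expand $\Phi$ in $\delta_x$ around zero to degree $D$. The Taylor polynomial has the same integral under $\nu_0$ and $\nu_1$. By (14), the remainder contributes at most
$$\frac{\int|t|^{D+1}\,d(\nu_0+\nu_1)}{\sigma^{D+1}\sqrt{(D+1)!}}\le\frac{2M^Dh^2\omega}{\sigma^{D+1}\sqrt{(D+1)!}}\le(h\omega)^2\Big(\frac{eM^2}{D\sigma^2}\Big)^{(D+1)/2}.$$
The first inequality uses the bound on the common second moment. The second uses $M\ge2/\omega$ and $(D+1)!\ge(D/e)^{D+1}$. Since $0\le\Phi\le1$, summing over the $m$ steps gives
$$\mathbb E_1\Phi-\mathbb E_0\Phi\le kr^2\Big(\frac{eM^2}{D\sigma^2}\Big)^{(D+1)/2}+ke^{-c'\sqrt k}.$$
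Suppose $\sigma^2\ge e^5M^2/D$. As $kr^2\le e^D$, the first term is at most $e^{-D-2}\le e^{-4}$. For large $k_0$ this contradicts (16). Therefore
$$n=\frac{k^2}{\beta^2\sigma^2}>\frac{k^2D}{e^5\beta^2M^2}\asymp\frac{k^2}{\alpha^2}\Psi(\rho,L_2).$$
Together with Step 3, this completes the proof of Theorem 3.1. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.1

### C.1 Private-Coin Protocols

The upper bound in (4) was proved in Appendix B.1. For the lower bound, we use the following result of Acharya et al. (2020a). If $\alpha\le1$ and $\varepsilon_2$ is below an absolute constant, then every private-coin $\alpha$-LDP test of $p=u$ against $\mathrm{TV}(p,u)\ge\varepsilon_2$ needs $\Omega(k^{3/2}/(\alpha^2\varepsilon_2^2))$ users. A tolerant test solves this problem too. Combining this bound with Theorem 3.1 proves (4). ∎

### C.2 Public-Coin Protocols

We use the domain compression lemma (Acharya et al., 2020b; see Canonne and Lyu, 2022, Lemma 3). There are absolute constants $c_2,c_3\in(0,1]$ with the following property. For every $2\le\ell\le k$ and all $p,q$, a random partition of $[k]$ into $\ell$ parts induces distributions at distance at least $c_2\sqrt{\ell/k}\,\mathrm{TV}(p,q)$ with probability at least $c_3$.

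As in Appendix B.2, assume $kr^2\ge1$. Put $\ell=\lceil4kr^2/c_2^2\rceil$. If $\ell>k$, then $r\asymp1$, and (5) follows from (4) and (1).

Otherwise, draw the partition with the public coins. Under the null, the induced distance is always at most $\varepsilon_1$. Under the alternative, it is at least $2\varepsilon_1$ with probability at least $c_3$. By Appendix B.1 and (1), the one-round test on $\ell$ symbols with parameters $(\varepsilon_1,2\varepsilon_1)$ uses
$$O\Big(\frac{\ell^2}{\alpha^2\varepsilon_1^2\log\ell}\Big)=O\Big(\frac{k^2\rho^2}{\alpha^2L_2}\Big)$$
users. Repeat it on $R=\lceil3/c_3\rceil$ independent partitions with fresh users, and reduce each error probability to $1/(10R)$ by majority vote. Reject if any repetition rejects. The total error is at most $e^{-3}+1/10<1/3$, which proves (5). ∎

### C.3 Distance Estimation

An estimator with error $t$ gives a test with $(\varepsilon_1,\varepsilon_2)=(3t,6t)$. For these parameters $\rho\asymp1/t$ and $L_2\asymp\log k$, so Theorem 3.1 gives the lower bound.

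For the upper bound, add unused symbols if necessary so that $k\ge16$. Output $T_1$, tuned for $(\varepsilon_1,\varepsilon_2)=(t,2t)$. By Lemma A.2(1) and (12), its error is at most $0.4t+0.25t<t$ with probability at least $0.9$. The number of users is given by (11). ∎
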